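# A Decomposition-Free Proof of the Cycle Polytope Theorem for Binary Matroids

Claude

*Autonomous unpublished manuscript*

The cycle polytope of a binary matroid is described by the trivial and the odd cocircuit inequalities if and only if the matroid has no $F_7^*$, $M(K_5)^*$, or $R_{10}$ minor. Barahona and Grötschel derived this theorem from Seymour's sums of circuits theorem, and Grötschel and Truemper gave a second proof. Both arguments rest on the decomposition of regular matroids. We give a short proof that uses no decomposition theorem. A counting argument in the manner of Lehman finds three cocycles through one element of a minimal counterexample, and two elementary minor theorems then produce an excluded minor. The sums of circuits theorem for binary matroids follows as well.

## 1. INTRODUCTION

Consider a binary matroid $M$ with ground set $E$. Its **cycles** are the disjoint unions of circuits, and its **cocycles** are the disjoint unions of cocircuits. Writing $\chi^Z$ for the incidence vector of a set $Z$, the **cycle polytope** of $M$ is

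$$P(M)=\operatorname{conv}\{\chi^Z \mid Z \text{ is a cycle of } M\}. \tag{1.1}$$

Cycles and cocycles meet evenly. Hence, for each cocircuit $C$ and each $F\subseteq C$ with $|F|$ odd, the points of $P(M)$ satisfy

$$d_x(C,F):=\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ \ge\ 1. \tag{1.2}$$

This is the odd cocircuit inequality $x(F)-x(C\setminus F)\le |F|-1$. Let $Q(M)$ be the set of points of $[0,1]^E$ that satisfy all inequalities (1.2).

The matroid $M$ has the **sum of circuits property** if its circuits generate the cone defined by $x\ge 0$ and by $x_e\le x(C\setminus e)$ for all cocircuits $C$ and all $e\in C$. As usual, $F_7$ is the Fano matroid, $M(K_5)$ is the graphic matroid of $K_5$, and $R_{10}$ is represented by the ten vectors of weight three in $GF(2)^5$. Our subject is the following theorem.

**(1.3) THEOREM.** *For every binary matroid $M$, these three conditions are equivalent.*

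(i) $P(M)=Q(M)$.

(ii) *$M$ has the sum of circuits property.*

(iii) *None of $F_7^*$, $M(K_5)^*$, $R_{10}$ is a minor of $M$.*

Seymour [17] proved that (ii) and (iii) are equivalent, using his decomposition of regular matroids [16]. Barahona and Grötschel [4] added (i) by a symmetry argument; for the cographic case see Barahona and Mahjoub [5]. Grötschel and Truemper [10] proved the equivalence of (i) and (iii) directly. They decompose $M$ by the theorems of Seymour [16] and Wagner [20], treat the graphic pieces by the theorem of Edmonds and Johnson [9], check $F_7$, $M(K_{3,3})^*$, and $M(V_8)^*$ separately, and show that (i) is preserved by the sums that reassemble $M$.

The proof below needs none of these steps. Apart from basic facts on polytopes and binary matroids, it quotes only two textbook results.

**(1.4)** (Tutte [19]) *If $N$ is a connected matroid and $f$ is an element, then $N\setminus f$ or $N/f$ is connected.*

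**(1.5)** (Dirac [8]) *A nonempty simple graph of minimum degree at least three has a $K_4$ minor.*

Several of the ideas come from earlier work. Section 3 adapts Lehman's theorem on minimally nonideal clutters [12, 18], with its counting argument of de Bruijn and Erdős [6], to $Q(M)$. In this setting it has a brief proof, which we include. The connection between such polytopes and ideal clutters is developed by Abdi, Cornuéjols, Guričanová, and Lee [1].

The plan of extracting a minor from Lehman's structure is due to Guenin [11]. The configuration of Theorem (3.1) is essentially the one used for signed graphs by Schrijver [15] and for binary clutters by Abdi and Guenin [2]. Cornuéjols and Guenin [7] combined Lehman's theorem with the decomposition of regular matroids. Theorem (4.5) is the binary analogue of the classical edge bound for graphs without a $K_5$ minor (see Mader [13]). It follows from a theorem of Albar, Gonçalves, and Ramírez Alfonsín [3] on matroids with every element in three triangles.

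Our contribution is the passage from the configuration to the three excluded minors. It consists of Theorem (4.1), a direct proof of Theorem (4.5), and the case distinction that joins them.

The paper is arranged as follows. Section 2 settles the easy implications. Section 3 examines a fractional vertex of $Q(M)$ in a minimal counterexample. Section 4 proves the two minor theorems, and Section 5 completes the proof of Theorem (1.3). Section 6 comments on the scope of the method.

Matroid terminology follows Oxley [14]. Cycles and cocycles form vector spaces over $GF(2)$ under the symmetric difference $\triangle$, and any matrix whose rows span the cocycle space represents $M$. The cocycles of $M/e$ are the cocycles of $M$ that avoid $e$. Those of $M\setminus e$ are the sets $C\setminus e$ with $C$ a cocycle of $M$. For cycles the two rules are interchanged. We also use that any seven of the eight vectors outside a hyperplane of $GF(2)^4$ represent $F_7^*$.

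## 2. REFLECTIONS AND MINORS

The material of this section is known [4, 10] and is included for completeness.

An odd subset of a disjoint union of cocircuits meets one of them oddly. So (1.2) holds on $Q(M)$ for every cocycle $C$, and from now on we count all these inequalities in the defining system. The integral points of $Q(M)$ are the incidence vectors of cycles, since $\chi^X$ violates (1.2) with $F=X\cap C$ whenever $|X\cap C|$ is odd.

The **reflection** in a set $S\subseteq E$ replaces $x_e$ by $1-x_e$ for all $e\in S$. It sends $\chi^X$ to $\chi^{X\triangle S}$. If it sends $x$ to $y$, then

$$d_x(C,F)=d_y\bigl(C,\,F\triangle(C\cap S)\bigr). \tag{2.1}$$

Hence reflection in a cycle preserves both $P(M)$ and $Q(M)$.

**(2.2) LEMMA.** *Let $e\in E$ and $x\in\mathbb R^{E\setminus e}$.*

(a) *$x\in Q(M\setminus e)$ if and only if $(x,0)\in Q(M)$.*

(b) *$x\in Q(M/e)$ if and only if $(x,t)\in Q(M)$ for some $t$.*

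*Both statements also hold with $P$ in place of $Q$.*

*Proof.* All claims except the "only if" part of (b) for $Q$ are immediate from the description of the cycles and cocycles of minors. So let $x\in Q(M/e)$. We need $t\in[0,1]$ with

$$1-d_x(C\setminus e,F)\ \le\ t\ \le\ d_x(C'\setminus e,F')$$

for all cocycles $C,C'$ containing $e$, all odd $F\subseteq C\setminus e$, and all even $F'\subseteq C'\setminus e$. The lower bounds are at most 1 and the upper bounds are at least 0. It thus suffices to show that $d_x(C\setminus e,F)+d_x(C'\setminus e,F')\ge1$.

If an element of $C\cap C'$ lies in exactly one of $F,F'$, it contributes 1 to this sum. Otherwise $F\triangle F'$ is an odd subset of the cocycle $C\triangle C'$ of $M/e$, and the sum is at least $d_x(C\triangle C',F\triangle F')\ge 1$. ∎

**(2.3) LEMMA.** *In Theorem (1.3), conditions* (i) *and* (ii) *are equivalent, and they imply* (iii).

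*Proof.* The inequalities of $Q(M)$ that are tight at the origin are $x\ge0$ and those of (1.2) with $|F|=1$. So (ii) says that $P(M)$ and $Q(M)$ have the same cone at the origin, and (i) implies (ii). Conversely, if (ii) holds, then by reflection they have the same cone at every vertex of $P(M)$. A polytope is the intersection of its vertex cones, so $Q(M)\subseteq P(M)$.

By Lemma (2.2), condition (i) passes to minors. It remains to see that it fails for the three matroids of (iii).

In $F_7^*$ and $M(K_5)^*$ all cocircuits have at least three elements, so $(\frac23,\dots,\frac23)$ lies in $Q$. Its coordinate sums are $\frac{14}3$ and $\frac{20}3$, whereas cycles have at most 4 and 6 elements, respectively.

In the given representation of $R_{10}$, a sum of $1,2,3,4,5$ rows has weight $6,6,4,4,10$, respectively. So all cocircuits have at least four elements, and $\{\frac14,\frac34\}^E\subseteq Q(R_{10})$. Let $S$ consist of the columns with supports $123$, $124$, $125$. Their sum is the all-ones vector, which is not a sum of fewer than three columns. Thus $|S\triangle Z|\ge3$ for every cycle $Z$, and $d_x(E,S)\ge 3$ is valid for $P(R_{10})$. The point equal to $\frac34$ on $S$ and $\frac14$ elsewhere has $d_x(E,S)=\frac52$. ∎

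## 3. FRACTIONAL VERTICES OF $Q(\cdot)$

This section contains the rest of the polyhedral work. Its outcome is a purely combinatorial configuration.

**(3.1) THEOREM.** *Let $M$ be a binary matroid that is minor-minimal with $P(M)\ne Q(M)$. Then there are an element $e$, sets $B_1,B_2,B_3\subseteq E$, and cocycles $C_1,C_2,C_3$ such that, for all $i\neq j$,*

(a) *$B_i\cap B_j=C_i\cap C_j=B_i\cap C_j=\{e\}$ and $|B_i\cap C_i|\ge 3$;*

(b) *$B_i\triangle B_j$ is a circuit;*

(c) *the only cocycles contained in $C_i\cup C_j$ are $\emptyset$, $C_i$, $C_j$, and $C_i\triangle C_j$.*

*Proof.* Let $n=|E|$, and let $x$ be any nonintegral vertex of $Q(M)$. Then $x\notin P(M)$. By minimality and Lemma (2.2)(a), no point of $Q(M)\setminus P(M)$ has a coordinate 0. If $x_e=1$, then $e$ is not a coloop, and reflection in a circuit through $e$ would produce such a point. Hence $0<x_e<1$ for all $e$.

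By minimality and Lemma (2.2)(b), for each $e$ there is a point $x^e\in P(M)$ that differs from $x$ exactly in coordinate $e$. Put $S=\{e\mid x^e_e<x_e\}$, and let $y$, $y^e$, and $Q'$ be the reflections of $x$, $x^e$, and $Q(M)$ in $S$.

Call a set $S\triangle Z$, with $Z$ a cycle, a **join**. Call a cocycle **odd** if it meets $S$ oddly. Every join meets every odd cocycle oddly, and by (2.1) every odd cocycle $C$ has $y(C)\ge1$. Call an odd cocycle **tight** if $y(C)=1$.

The point $y^e$ is a convex combination of incidence vectors of joins, and it arises from $y$ by increasing coordinate $e$. If an inequality $d_y(C,F)\ge1$ of $Q'$ holds with equality, then $F=\emptyset$, because $y^e$ would violate it for $e\in F$. So the inequalities tight at $y$ are exactly those given by the tight cocycles.

As $y$ is a vertex, there is a family $\mathcal A$ of $n$ tight cocycles whose incidence vectors are linearly independent over $\mathbb R$. Since $0<y<1$, its members have at least two elements and none contains another. Therefore $n\ge3$ and $E\notin\mathcal A$.

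Let $k_e\geq 1$ be the number of members of $\mathcal A$ that contain $e$. Let $\mathcal B_e$ be the family of joins that meet every tight cocycle avoiding $e$ exactly once. All joins with positive weight in the convex combination for $y^e$ belong to $\mathcal B_e$, so $\mathcal B_e$ covers $E$. We establish five claims.

**(3.2)** *Each element is avoided by some member of $\mathcal A$. If $C\in\mathcal A$ avoids $e$, then $|C|=k_e=|\mathcal B_e|$, and each element of $C$ lies in exactly one member of $\mathcal B_e$.*

The affine space

$$L_e=\{z\in\mathbb R^{E\setminus e}\mid z(C)=1\text{ for all }C\in\mathcal A\text{ with }e\notin C\}$$

has dimension $k_e-1$ and contains $\chi^{B\setminus e}$ for every $B\in\mathcal B_e$. Let $C\in\mathcal A$ avoid $e$. Restriction to $C$ maps $L_e$ into $\{z\in\mathbb R^C\mid z(C)=1\}$. Since $\mathcal B_e$ covers $C$, the image contains all unit vectors. So the map is onto, and $k_e\ge|C|$. Summing over all pairs $(C,e)$ with $e\notin C\in\mathcal A$ gives

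$$n=\sum_{(C,e)}\frac1{n-|C|}\ \le\ \sum_{(C,e)}\frac1{n-k_e}=|\{e\mid k_e<n\}|\ \le\ n .$$

Equality holds throughout. Thus $k_e<n$ for all $e$, and $k_e=|C|$ for each pair, so the restriction maps are bijective. Consequently, for $B\in\mathcal B_e$, the element of $B\cap C$ determines $B\setminus e$. It also determines $B$, because $e$ lies in a cocycle and so $\{e\}$ is not a cycle. This proves (3.2).

**(3.3)** *Every tight cocycle belongs to $\mathcal A$.*

Any other tight cocycle could replace a suitable member of $\mathcal A$ without destroying independence. That would change some $k_e$. But $k_e=|\mathcal B_e|$, and $\mathcal B_e$ does not depend on the choice of $\mathcal A$.

**(3.4)** *For distinct $C,C'\in\mathcal A$, the only cocycles in $C\cup C'$ are $\emptyset$, $C$, $C'$, and $C\triangle C'$.*

Let $K\subseteq C\cup C'$ be an odd cocycle. Then $K'=K\triangle C\triangle C'$ is odd too, and $\chi^K+\chi^{K'}\le\chi^C+\chi^{C'}$. Since $y>0$ and $y(K),y(K')\ge1$, this vector inequality is an equation, and $K,K'$ are tight. By (3.3) and independence, $K\in\{C,C'\}$. If $K$ is not odd, apply this to $K\triangle C$.

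**(3.5)** *There is an integer $r\ge2$ such that $|C|=k_e=r$ and $y_e=1/r$ for all $C\in\mathcal A$ and $e\in E$. Each $f\ne e$ lies in exactly one member of $\mathcal B_e$.*

As $n\ge3$, (3.4) shows that no two members of $\mathcal A$ cover $E$. By (3.2), all members therefore have the same size $r$, and every $k_e$ equals $r$. The equations $y(C)=1$, $C\in\mathcal A$, then have the unique solution $y=(1/r,\dots,1/r)$.

In the incidence matrix of $\mathcal A$, the columns of $e$ and $f$ are different and have the same sum. So some member contains $f$ and avoids $e$, and (3.2) gives the last assertion.

**(3.6)** *For each $C\in\mathcal A$ there is a join $B_C$ that meets $C$ at least three times and every other member of $\mathcal A$ once. Moreover, $\mathcal B_e=\{B_C\mid e\in C\in\mathcal A\}$.*

By (3.3), exactly $n$ inequalities are tight at $y$. So the equations $z(C')=1$, $C'\in\mathcal A\setminus\{C\}$, define an edge of $Q'$. Let $z$ be its other end. Then $z(C)>1$.

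Since $x$ was arbitrary, (3.5) shows that at *every* nonintegral vertex the terms of a tight inequality (1.2) are all equal. If $z$ were nonintegral, it would thus equal $1/r$ on each $C'\ne C$. These sets cover $E$ because $r\ge2$, and we would get $z=y$. Hence $z$ is the incidence vector of a join $B_C$, and $|B_C\cap C|\ge3$ by parity. The $r$ joins $B_C$ with $e\in C$ are distinct and belong to $\mathcal B_e$, so they exhaust it. This proves (3.6).

Now fix any $e\in E$ and any $C\in\mathcal A$ containing $e$. Let $m$ members of $\mathcal B_e$ contain $e$. The sum $\sum_{B\in\mathcal B_e}|B\cap C|$ equals $r-1+m$ by (3.5), and is at least $r+2$ by (3.6). So $m\ge3$. Choose distinct $C_1,C_2,C_3\in\mathcal A$ containing $e$ such that the joins $B_i=B_{C_i}$ contain $e$ as well.

Statement (c) is (3.4). For $i\ne j$, we have $B_i\cap B_j=\{e\}$ by (3.5), while $B_i\cap C_j=\{e\}$ and $|B_i\cap C_i|\ge3$ by (3.6). If $f\in C_i\cap C_j$ and $f\ne e$, then $e$ lies in two members of $\mathcal B_f$, contrary to (3.5). This gives (a).

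For (b), let $Z$ be a cycle contained in the nonempty cycle $B_i\triangle B_j$. The incidence vectors of the joins $B_i\triangle Z$ and $B_j\triangle Z$ add up to $\chi^{B_i}+\chi^{B_j}$. Each of these joins meets every tight cocycle, so both belong to $\mathcal B_e$. Since $B_i\triangle Z\subseteq B_i\cup B_j$, (3.2) forces $B_i\triangle Z\in\{B_i,B_j\}$. Thus $Z$ is $\emptyset$ or $B_i\triangle B_j$. ∎

## 4. TWO MINOR THEOREMS

The results of this section do not involve polytopes. The first makes use of property (c) of Theorem (3.1).

**(4.1) THEOREM.** *Let $C_1,C_2,C_3$ be cocycles of a binary matroid $M$ that pairwise meet in $\{e\}$ and satisfy* (3.1)(c). *If $C_1\cup C_2\cup C_3$ contains a cocycle outside the span of $C_1,C_2,C_3$, then $M$ has an $F_7^*$ or $R_{10}$ minor.*

*Proof.* Take a counterexample with as few elements as possible. Contracting an element outside the three cocycles preserves the hypotheses, so $E=C_1\cup C_2\cup C_3$. Put $A_j=C_j\setminus e$. By (c) and the existence of the additional cocycle, no $A_j$ is empty, and $\{e\}$ is not a cocycle. The cocycle space has dimension $m+2$ for some $m\ge2$.

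For each $j$ and each $a\in A_j$ there is a cocycle $K_a$ with $K_a\cap A_j=\{a\}$. Otherwise $K\mapsto K\setminus a$ would be an isomorphism onto the cocycle space of $M\setminus a$, and it would create no new cocycle in the union of two of the $C_i$. Then $M\setminus a$ would be a smaller counterexample.

So the linear map $K\mapsto K\cap A_j$ is onto the subsets of $A_j$. By (c), its kernel is spanned by the two $C_i$ with $i\ne j$. Hence $|A_j|=m$, and every cocycle $K$ satisfies

$$K\cap A_j\in\{\emptyset,A_j\}\iff K\text{ lies in the span of }C_1,C_2,C_3. \tag{4.2}$$

From now on we use $K_a$ only for $a\in A_1$. These cocycles, with $C_2$ and $C_3$, form a basis of the cocycle space. Fix $b_2\in A_2$ and $b_3\in A_3$. By adding $C_2$ and $C_3$ where needed, we may assume that every $K_a$ avoids $b_2$ and $b_3$. Put $S^j_a=K_a\cap A_j$ for $j=2,3$. Applying (4.2) to $A_j$ and to $A_1$ gives the following.

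**(4.3)** *For $j=2,3$, the only linear dependency over $GF(2)$ among the $m$ sets $S_a^j$ is that all of them sum to $\emptyset$.*

We claim that these sets are the $m-1$ singletons of $A_j\setminus b_j$ together with $A_j\setminus b_j$ itself. For $m=2$ this is immediate from (4.3), so let $m\ge3$.

Take distinct $a,a'\in A_1$. The matrix with rows $K_a,K_{a'},C_2,C_3$ represents $M/(A_1\setminus\{a,a'\})$. Its columns in $A_2$ have the form $(*,*,1,0)^T$, and those in $A_3$ have the form $(*,*,0,1)^T$. At least three different columns of each form occur, since $S^j_a,S^j_{a'},A_j$ are linearly independent. If all four of one form occurred, we would have seven vectors outside a hyperplane of $GF(2)^4$, and hence an $F_7^*$ minor. As $b_j$ lies in neither $S^j_a$ nor $S^j_{a'}$, these two sets must therefore be nested or disjoint.

By (4.3) the $m$ sets $S_a^j$ are distinct and nonempty. Assign each of the $m-1$ elements of $A_j\setminus b_j$ to the smallest of these sets that contains it, if there is one. Some set receives no element, and so it is the disjoint union of the maximal sets properly contained in it. By (4.3), this dependency involves all the other $m-1$ sets. They are thus pairwise disjoint, hence singletons, and the claim follows.

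For $j=2,3$, add $C_j$ to one $K_a$ with $S_a^j=A_j\setminus b_j$. The sets $K_a\setminus e$ now partition $E\setminus e$ into $m$ triples, each meeting every $A_j$ once. So the matrix with rows $C_1,C_2,C_3$ and $K_a$ $(a\in A_1)$, which represents $M$, is the node-edge incidence matrix of $K_{3,m}$ with one further column $e$. The sum of all rows is a cocycle contained in $\{e\}$, and thus is empty. Hence an odd number of the $K_a$ contain $e$.

If some $K_a$ avoids $e$, keep it and one $K_{a'}$ that contains $e$. Otherwise $m\geq 3$, and we keep any three $K_a$. At each remaining node $K_a$, contract the edge to the node $C_1$ and delete the other two edges. This merges row $K_a$ into row $C_1$ by addition. An even number of the merged rows contain $e$, so column $e$ retains its three ones in rows $C_1,C_2,C_3$.

In the first case we are left with seven distinct columns spanning a space of dimension 4. Each has an odd number of ones in rows $C_1,C_2,C_3$, so they represent $F_7^*$.

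In the second case we are left with the incidence matrix of $K_{3,3}$ and an all-ones column, a matrix of rank 5. Map the six unit vectors, in the order of the rows, to the vectors of $GF(2)^5$ with supports

$$1,\quad 2,\quad 3,\quad 1234,\quad 1235,\quad 45 .$$

The ten columns go to the ten vectors of weight three, which also have rank 5. So the minor is $R_{10}$. Either case is a contradiction. ∎

The second theorem is a bound on the number of elements. We regard the elements of a simple binary matroid $N$ as distinct nonzero vectors over $GF(2)$, and call a flat $H$ **connected** if $N|H$ is connected.

**(4.4) LEMMA.** *In a simple binary matroid with no $F_7$ minor, the complement of a connected hyperplane is independent.*

*Proof.* Let $N$ be a smallest counterexample, with a connected hyperplane $H$ and a circuit $D$ disjoint from $H$. Since $D$ lies in a cocircuit, $|D|$ is even. So $|D|\ge4$, the rank of $N$ is at least 3, and $|H|\ge2$.

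Let $f\in H$. As $N|H$ has no coloop, $H\setminus f$ is a hyperplane of $N\setminus f$, and by minimality it is not connected. By (1.4), $H\setminus f$ is a connected hyperplane of $N/f$, and it remains so after simplification. The parallel pairs of $N/f$ have the form $\{u,u+f\}$. Removing from $D$ all such pairs that it contains leaves a cycle of $N/f$ without parallel elements. By minimality this cycle is empty. Hence $u+f\in D$ for all $u\in D$ and $f\in H$.

Take $u\in D$ and distinct $f,f'\in H$. The four elements $u$, $u+f$, $u+f'$, $u+f+f'$ of $D$ sum to zero, so they are all of $D$. It follows that $H\subseteq\{f,f',f+f'\}$, with equality because $H$ is connected. Then $D\cup H$ is a Fano plane, a contradiction. ∎

**(4.5) THEOREM.** *A simple binary matroid of rank $\rho\ge2$ with at least $3\rho-2$ elements has an $F_7$ or $M(K_5)$ minor.*

*Proof.* Let $N$ be a smallest counterexample. A binary line has at most three points, so $\rho\ge3$. Contracting an element that lies in $k$ triangles, and then simplifying, removes $k+1$ elements. By minimality, every element lies in at least three triangles.

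Let $X$ be a minimal nonempty set that contains every triangle it meets. We work in $N|X$. Every nonempty proper flat $H$ meets some triangle $T\not\subseteq H$, necessarily in exactly one element. If $H$ is connected, the closure of $H\cup T$ is a connected flat whose rank is larger by one. Starting from a single element, we thus reach a connected hyperplane of $N|X$. Its complement $U$ is an independent cocircuit by Lemma (4.4).

Let $G$ be the graph on $U$ in which $u$ and $v$ are adjacent when $u+v\in X$. Each triangle through an element of $U$ contains exactly one other element of $U$. So $G$ has minimum degree at least three, and by (1.5) it has a $K_4$ minor. Since $U$ is independent, the vectors $u\in U$ and $u+v$, for $uv\in E(G)$, represent the graphic matroid of $G$ with a new node joined to all others. That graph has a $K_5$ minor, a contradiction. ∎

## 5. THE EXCLUDED MINORS

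We now combine the results of the last two sections.

*Proof of Theorem* (1.3). By Lemma (2.3), it remains to show that a binary matroid $M$ that is minor-minimal with $P(M)\ne Q(M)$ has one of the minors in (iii). Take $e$, $B_i$, and $C_i$ from Theorem (3.1), and put

$$W_i=B_i\setminus e,\qquad O=E\setminus(B_1\cup B_2\cup B_3),\qquad Y=O\cap(C_1\cup C_2\cup C_3).$$

The sets $\{e\},W_1,W_2,W_3,O$ partition $E$, and $C_i\subseteq B_i\cup Y$. In $M^*$, each $C_i$ is a cycle and each $W_i\cup W_j$ with $i\neq j$ is a cocircuit.

*Case* 1. *$Y$ spans $e$ in $M^*$.* Then $M$ has a cocycle $K$ with $e\in K\subseteq Y\cup\{e\}$. By (3.1)(a), every nonempty sum of the $C_i$ meets some $W_i$, so $K$ is not in their span. By Theorem (4.1), $M$ has an $F_7^*$ or $R_{10}$ minor.

*Case* 2. *$Y$ does not span $e$ in $M^*$.* Choose a maximal set $F$ with $Y\subseteq F\subseteq O$ that does not span $e$ in $M^*$. Let $N=M^*/F$, and let $\rho$ be its rank. In $N$, the element $e$ is not a loop, and every element of $O\setminus F$ is parallel to $e$.

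Let $\{i,j,k\}=\{1,2,3\}$. The set $W_i\cup W_j$ is still a cocircuit of $N$, so its complement $W_k\cup\{e\}\cup(O\setminus F)$ has rank $\rho-1$. In particular $\rho\ge2$. This complement is spanned by $W_k$, because $C_k\setminus F$ is a cycle of $N$ that contains $e$ and lies in $W_k\cup\{e\}$. Thus $W_k$ contains an independent set $I_k$ of size $\rho-1$.

Given two elements from different sets among $\{e\},I_1,I_2,I_3$, some cocircuit $W_i\cup W_j$ contains exactly one of them, so they are not parallel. The restriction of $N$ to $\{e\}\cup I_1\cup I_2\cup I_3$ is therefore simple. It has rank $\rho$ and

$$1+3(\rho-1)=3\rho-2$$

elements. By Theorem (4.5), $M^*$ has an $F_7$ or $M(K_5)$ minor. Hence $M$ has an $F_7^*$ or $M(K_5)^*$ minor. ∎

## 6. CONCLUSIONS

The proof never has to verify $P(M)=Q(M)$ for a particular matroid. The descriptions of the Eulerian subgraph polytope [9] and of the cut polytope of a graph without a $K_5$ minor [5] become consequences. So does the equality $P(M)=Q(M)$ for $F_7$, $M(K_{3,3})^*$, and $M(V_8)^*$.

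The argument is confined to Theorem (1.3). It does not describe how the matroids with the sum of circuits property are built, and it does not replace decomposition in the separation and optimization algorithms of [10].
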